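# Recovering a Rectangular Multiparameter Eigenvalue Problem from One Pseudospectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the pseudospectra of a rectangular multiparameter eigenvalue problem determine its coefficient matrices. With one parameter they do not, since a matrix and its transpose share all pseudospectra. We consider linear pencils with $m\ge2$ complex parameters and $(\ell+m-1)\times\ell$ coefficients, and we compare pencils of equal size. For fixed positive error weights, almost every pencil is determined up to unitary equivalence by any one of its pseudospectra that is not the whole space. For small perturbation levels we give a checkable sufficient condition: simple eigenvalues, coefficients of full rank, and a nonorthogonality or controllability condition at one eigenvalue. Whenever the eigenvalues are finite in number and geometrically simple, the smallest singular value, known on an open set, determines all singular values everywhere. Finally, among pencils with simple eigenvalues, a substitute for the transpose exists exactly for an analogue of the normal matrices.

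## 1 Introduction

A pseudospectrum is computed from the coefficient matrices of an eigenvalue problem and is then inspected in their place. It is natural to ask what is lost in that step. With one parameter, something is almost always lost.

**Example 1.1.** The pencils $T-\lambda I$ and $T^{\mathsf T}-\lambda I$ have the same singular values for every $\lambda$, although $T$ and $T^{\mathsf T}$ are in general not unitarily similar. Now take a $3\times2$ pencil $A_0+\lambda_1A_1+\lambda_2A_2$. Transposing it changes its shape, and conjugating it conjugates its eigenvalues. Apart from unitary changes of basis, there is no obvious second pencil with the same pseudospectra.

*We show that for almost every rectangular pencil with several parameters there is no second pencil, even if only one pseudospectrum is prescribed, and we identify the simple pencils for which transposition survives.*

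### 1.1 Rectangular multiparameter eigenvalue problems

Throughout, $m\ge2$, $\ell\ge2$ and $k=\ell+m-1$. A *pencil* is
$$A(\lambda)=\sum_{i=0}^m\lambda_iA_i,\qquad A_i\in\mathbb C^{k\times\ell},$$
and $A(\lambda)z=0$ is its rectangular multiparameter eigenvalue problem (rMEP). We identify $\mathbb C^m$ with the hyperplane $\lambda_0=1$. Hypotheses on eigenvalues always include those at infinity.

**Definition 1.2.** The *secular polynomials* $\chi_\sigma$ are the $\ell\times\ell$ minors of $A(\lambda)$, and the *eigenvalues* are their common zeros in $\mathbb P^m$. An eigenvalue $\nu$ is *geometrically simple* if $\dim\ker A(\nu)=1$. It is *simple* if the Jacobian matrix of the $\chi_\sigma$ has rank $m$ at $\nu$. The pencil is *nonderogatory* if it has finitely many eigenvalues, all geometrically simple. It is *simple* if all its eigenvalues are simple.

Simple pencils are nonderogatory. A finite spectrum consists of $\binom km$ points, counted with multiplicity [14, Lemma 1].

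At a geometrically simple eigenvalue $\nu$, we write $z$ for a unit eigenvector. We also choose a unitary matrix $[Y\ R]$ such that the $m$ columns of $Y$ span the left null space of $A(\nu)$ and the $\ell-1$ columns of $R$ span its range. If $\nu$ is simple, the auxiliary matrix of [15] is nonsingular (see also [11, Corollary 2.2]). In homogeneous form this says
$$\mathbb C^k=\{A(\delta)z:\delta\in\mathbb C^{m+1}\}\oplus\operatorname{range}A(\nu).\tag{1}$$

**Definition 1.3** ([15]). For weights $e_i\ge0$, put $\gamma(\lambda)=\sum_{i=0}^me_i|\lambda_i|$. The *$\epsilon$-pseudospectrum* is
$$\Lambda_\epsilon(A)=\{\lambda\in\mathbb C^m:\sigma_{\min}(A(\lambda))\le\epsilon\gamma(\lambda)\}.$$
The weights $e_i=1$ describe absolute perturbations, and $e_i=\|A_i\|_2$ relative ones.

The pencils $A$ and $UAW$, with constant unitary $U$ and $W$, are *unitarily equivalent*. They have the same pseudospectra, so this is the most that we can hope to recover.

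**Definition 1.4.** Let $A$ be nonderogatory. Two eigenvalues $\nu,\nu'$ are *perpendicular* if $Y^*Y'$, or equivalently $R^*R'$, is singular. A simple eigenvalue $\nu$ is an *anchor* if one of the following holds:

- (a) it is perpendicular to no eigenvalue;
- (b) $m\ge3$ and, for some $\delta\in\mathbb C^{m+1}$, the pair $G=R^*A(\delta)A(\nu)^\dagger R$, $b=R^*A(\delta)z$ is controllable, that is, $\det[b,Gb,\dots,G^{\ell-2}b]\ne0$.

**Example 1.5.** The running example of [15] is
$$A(\lambda)=\begin{bmatrix}2\lambda_1+2\lambda_2-6&\lambda_1+\lambda_2-4\\0&2\lambda_2-2\\2\lambda_1-2&2\lambda_2-2\end{bmatrix}.$$
Its eigenvalues are $(1,2)$, $(3,1)$ and $(1,1)$, so it is simple. The ranges at these points are spanned by $(-1,2,2)$, $(1,0,2)$ and $(1,0,0)$. No two of these vectors are orthogonal, so every eigenvalue is an anchor.

**Example 1.6.** Let $L_1,\dots,L_k$ be linear forms, any $m+1$ of which are independent. Let any $\ell$ rows of $V\in\mathbb C^{k\times\ell}$ be independent. The pencil $\operatorname{diag}(L_1,\dots,L_k)V$ loses rank exactly where $m$ of the forms vanish. This gives $\binom km$ eigenvalues, so the pencil is simple. Each eigenvector is annihilated by the remaining $\ell-1$ rows of $V$, and the eigenvectors span $\mathbb C^\ell$. The left null spaces are coordinate subspaces, so any two distinct eigenvalues are perpendicular.

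### 1.2 Matrices and pencils with identical pseudospectra

Greenbaum and Trefethen [8] asked whether pseudospectra determine the behavior of a square matrix and found that they do not. This remains so for matrices with simple eigenvalues [12].

Fortier Bourque and Ransford [6] introduced *super-identical* pseudospectra, for which all singular values of $T-\lambda I$ are prescribed. They showed that, outside a null set, these data leave only finitely many unitary similarity classes. They also gave nonderogatory $4\times4$ matrices with the same data and different $\|T^2\|$. Super-identical pseudospectra imply similarity [1] and comparable norms of polynomials [13]. For $2\times2$ matrices, identical pseudospectra imply unitary similarity [3].

Pseudospectra of rectangular one-parameter pencils were studied in [16], and those of coupled square multiparameter problems in [9]. Vermeersch, De and De Moor [15] introduced them for the rMEP. We are not aware of earlier work on the inverse question with several parameters. As in [6], we encode singular values in a characteristic polynomial. The rigidity itself comes from the secular ideal, whose codimension $m\ge2$ has no counterpart in the square case.

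### 1.3 Outline and contributions

Section 2 shows that *for a nonderogatory pencil, identical pseudospectra are automatically super-identical* (Theorem 2.3). Section 3 shows that *a nonderogatory pencil with an anchor is determined by its smallest singular value on any open set* (Theorem 3.5).

Section 4 contains the main results. *For fixed positive weights, almost every pencil is determined by any one pseudospectrum other than $\mathbb C^m$* (Theorem 4.4). *A simple pencil with an anchor, coefficients of full rank and positive weights is determined by any one sufficiently small pseudospectrum*, and up to a scalar even if the weights of the other pencil are unknown (Theorem 4.5). In all these statements, the pencils compared have the same size.

Section 5 *characterizes the simple pencils that have a transpose* (Theorem 5.1). Section 6 lists what remains open, and Appendix A states the classical results that we use.

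## 2 The singular values of a pencil

Let $S=\mathbb C[\lambda_0,\dots,\lambda_m]$, let $\mathfrak a\subset S$ be generated by the secular polynomials, and let $\mathfrak p_\nu$ be the prime ideal of a point $\nu\in\mathbb P^m$. Put
$$H(\lambda,\mu)=\sum_{i,j}\mu_i\lambda_jA_i^*A_j,\qquad p(t;\lambda,\mu)=\det(H-tI),\qquad D=\det H.$$
The roots of $p(\cdot\,;\lambda,\bar\lambda)$ are the squared singular values of $A(\lambda)$. By the Cauchy–Binet formula,
$$D(\lambda,\mu)=\sum_\sigma\chi_\sigma(\lambda)\bar\chi_\sigma(\mu),$$
where the bar conjugates coefficients.

A polynomial in $(\lambda,\mu)$ that vanishes at $(\lambda,\bar\lambda)$ for all $\lambda$ in an open set is zero. From now on, $\tilde A$ is a second pencil of the same size, and its objects carry a tilde.

### 2.1 The smallest singular value determines the others

**Lemma 2.1.** Let $A$ have finitely many eigenvalues.

- (a) The $\chi_\sigma$ are linearly independent, and the forms $D(\cdot,\mu)$ generate $\mathfrak a$. A polynomial lies in $\mathfrak a$ if it lies in $\mathfrak aS_{\mathfrak p_\nu}$ for every eigenvalue $\nu$.
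- (b) If $A$ is simple, no nonzero form of degree less than $\ell$ vanishes at all eigenvalues, and every nonzero linear combination of the $\chi_\sigma$ is squarefree.

*Proof.* The ideal $\mathfrak a$ has height $m=k-\ell+1$, so (a) follows from Theorem A.1. If $A$ is simple, then $\mathfrak aS_{\mathfrak p_\nu}=\mathfrak p_\nu S_{\mathfrak p_\nu}$ at every eigenvalue, and $\mathfrak a$ is radical by (a). It is generated in degree $\ell$, which gives the first claim of (b). Removing a repeated factor from a combination of the $\chi_\sigma$ would contradict that claim. ∎

Part (a) holds, with the same proof, when the entries of $A$ are forms of any common positive degree. The next lemma is stated in this generality.

**Lemma 2.2.** Let $A$ be a $k\times\ell$ matrix of forms of a common positive degree, with finitely many eigenvalues. If $D=D_1D_2$ with nonconstant factors, then $D_1(\nu,\cdot)$ and $D_2(\nu,\cdot)$ both vanish identically for some eigenvalue $\nu$.

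*Proof.* The factors are bihomogeneous. Each has positive degree in $\lambda$, because a factor depending on $\mu$ alone would divide every $\bar\chi_\sigma$. Hence the ideals $\mathfrak a_i$ generated by the forms $D_i(\cdot,\mu)$ are proper. By Lemma 2.1(a), $\mathfrak a\subset\mathfrak a_1\mathfrak a_2$.

Suppose that the conclusion fails, and let $\nu$ be an eigenvalue with, say, $D_2(\nu,\cdot)\not\equiv0$. For the dense set of $\mu$ with $D_2(\nu,\mu)\neq0$,
$$D_1(\cdot,\mu)=D(\cdot,\mu)/D_2(\cdot,\mu)\in\mathfrak aS_{\mathfrak p_\nu}.$$
These forms generate $\mathfrak a_1$. Thus $\mathfrak a_1\cap\mathfrak a_2\subset\mathfrak aS_{\mathfrak p_\nu}$ at every eigenvalue, and therefore
$$\mathfrak a_1\cap\mathfrak a_2\subset\mathfrak a\subset\mathfrak a_1\mathfrak a_2.$$
It follows that $\operatorname{Tor}_1^S(S/\mathfrak a_1,S/\mathfrak a_2)=(\mathfrak a_1\cap\mathfrak a_2)/\mathfrak a_1\mathfrak a_2=0$.

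Localize at the origin. By Theorem A.2, all higher Tor modules vanish. The tensor product of the minimal free resolutions of $S/\mathfrak a_1$ and $S/\mathfrak a_2$ is then a minimal free resolution. Both ideals have height at least $m$, so its length is at least $2m$. Over a regular local ring of dimension $m+1$, its length is at most $m+1$. This contradicts $m\geq2$. ∎

**Theorem 2.3.** If $A$ is nonderogatory, then $p$ is irreducible. If, in addition, $\sigma_{\min}(\tilde A(\lambda))=\sigma_{\min}(A(\lambda))$ on a nonempty open subset of $\mathbb C^m$, then $\tilde p=p$. Thus all singular values of the two pencils agree everywhere.

*Proof.* The polynomial $p$ is monic in $t$ up to sign, and it is bihomogeneous when $t$ has bidegree $(1,1)$. A nontrivial factorization $p=p_1p_2$ therefore gives, at $t=0$, a factorization of $D$ into nonconstant factors. By Lemma 2.2, zero is a double root of $p(\cdot\,;\nu,\bar\nu)$ for some eigenvalue $\nu$. This contradicts $\dim\ker A(\nu)=1$.

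By homogeneity, the smallest singular values agree on an open subset of $\mathbb C^{m+1}$. The resultant of $p$ and $\tilde p$ with respect to $t$ thus vanishes identically. Hence $p$ divides $\tilde p$, and the two have the same leading term in $t$. ∎

For $m=1$ irreducibility fails for every diagonal matrix. For $m\ge2$ the hypothesis on the eigenvalues cannot simply be dropped.

**Example 2.4.** For $a>0$, the pencil
$$\begin{bmatrix}\sqrt{1+a}\,\lambda_1&0\\\lambda_2&\lambda_1\\0&\sqrt{1+1/a}\,\lambda_2\end{bmatrix}$$
has one eigenvalue, with a two-dimensional eigenspace. Its squared singular values are $|\lambda_1|^2+|\lambda_2|^2$ and $(1+a)|\lambda_1|^2+(1+1/a)|\lambda_2|^2$. Only the larger one depends on $a$.

### 2.2 Consequences for two parameters

If $A$ has finitely many eigenvalues and $\tilde D=D$, then $\tilde A$ has the same eigenvalues, and $\tilde{\mathfrak a}=\mathfrak a$ by Lemma 2.1(a). We use this repeatedly.

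**Lemma 2.5.** Let $A$ have finitely many eigenvalues. If $\tilde D=D$ and $\tilde A=PAQ$ with $Q$ invertible, then $P$ is a nonzero multiple of a unitary matrix.

*Proof.* The vectors of secular polynomials satisfy $\tilde\chi=(\det Q)P^{(\ell)}\chi$, where $P^{(\ell)}$ is the $\ell$th compound matrix. By linear independence, $\tilde D=D$ gives $|\det Q|^2(P^*P)^{(\ell)}=I$. So all products of $\ell$ of the $k$ eigenvalues of $P^*P$ are equal and nonzero. Since $\ell<k$, these eigenvalues coincide. ∎

**Proposition 2.6.** Let $m=2$ and let $A$ have finitely many eigenvalues. If $\tilde D=D$, then $\tilde A=UAQ$ with $U$ unitary and $Q$ invertible. If both pencils are real, $U$ and $Q$ can be taken real.

*Proof.* Here $k=\ell+1$. The signed minors of the two pencils are bases of the same space, so they agree up to a constant change of basis. By Theorem A.1(iii), the columns of each pencil form a basis of the linear syzygies among its signed minors. Hence $\tilde A=PAQ$ with invertible $P$ and $Q$, which are real if the pencils are. Apply Lemma 2.5. ∎

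For any $m$, a relation $\tilde A=UAQ$ gives
$$\tilde p=|\det Q|^2\det(H-tK),\qquad K=(QQ^*)^{-1}.\tag{2}$$
If $\tilde p=p$, the coefficients of $t^0$ and $t^1$ show that the Hermitian matrix $X=K-I$ satisfies
$$\operatorname{tr}\bigl(X\operatorname{adj}H(\lambda,\mu)\bigr)\equiv0.\tag{3}$$
To prove unitary equivalence, it remains to show that $X=0$.

**Corollary 2.7.** Let $m=2$, let $A$ and $\tilde A$ be real, and let $A$ be simple with real eigenvalues. If their smallest singular values agree on a nonempty open subset of $\mathbb C^2$, then $\tilde A=UAW$ with real orthogonal $U$ and $W$.

*Proof.* By Theorem 2.3 and Proposition 2.6, (3) holds with a real symmetric $X$. At $\lambda=\mu=\nu_j$ it gives $z_j^{\mathsf T}Xz_j=0$ for each of the $\binom{\ell+1}2$ real eigenvectors $z_j$.

Complete $\nu_i$ to a basis $\nu_i,\delta_1,\delta_2$. The quadratic form $v\mapsto\det\bigl(Y_i^*[A(\delta_1)v,\ A(\delta_2)v]\bigr)$ is nonzero at $z_i$ by (1). It vanishes at $z_j$ for $j\ne i$, because $Y_i^*A(\nu_j)z_j=0$ is a dependence between the two columns. The matrices $z_jz_j^{\mathsf T}$ thus form a basis of the symmetric matrices, and $X=0$. ∎

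## 3 Reconstruction from an anchor

For $m\ge3$ the secular ideal no longer determines the pencil, as Example 1.6 shows. We therefore extract from $D$ a second ideal, of height two, that is attached to one eigenvalue.

### 3.1 The ideal of an eigenvalue

Fix a geometrically simple eigenvalue $\nu$. Let $C(\lambda)=R^*A(\lambda)$, a matrix of size $(\ell-1)\times\ell$, and let $\zeta(\lambda)$ be its vector of signed maximal minors. The entries of $\zeta$ have degree $\ell-1$, and $C\zeta=0$. With $f=Y^*A\zeta$, we have
$$A(\lambda)\zeta(\lambda)=Yf(\lambda).\tag{4}$$
Let $\mathfrak b$ and $(f)$ be the ideals generated by the entries of $\zeta$ and $f$.

**Lemma 3.1.**

- (a) $\mathfrak a\mathfrak b\subset(f)\subset\mathfrak a\cap\mathfrak b$.
- (b) $\operatorname{adj}(A(\nu)^*A(\lambda))=c\,\zeta(\lambda)z^*$ for a constant $c\ne0$.
- (c) If $A$ is nonderogatory, then $\zeta$ vanishes at an eigenvalue $\nu'$ exactly when $\nu$ and $\nu'$ are perpendicular.

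*Proof.* Let $A_\sigma$ be the square submatrix with determinant $\chi_\sigma$. Then $\chi_\sigma\zeta=\operatorname{adj}(A_\sigma)A_\sigma\zeta$ has entries in $(f)$ by (4). The entries of $f$ lie in $\mathfrak b$. Up to sign they equal $\det([y\ R]^*A)$, with $y$ a column of $Y$, so they also lie in $\mathfrak a$. This proves (a).

For (b), choose unitary coordinates in which $z$ is the first unit vector. Then $A(\nu)=[0,\ RM]$ with $M$ invertible, and $A(\nu)^*A(\lambda)$ consists of a zero row above $M^*C(\lambda)$. Only the cofactors of the first row can be nonzero, and they are a constant nonzero multiple of $\zeta$.

For (c), note that $C(\nu')$ has the same rank as $R^*R'$. ∎

**Lemma 3.2.** If $\nu$ is an anchor of a nonderogatory pencil, then $\mathfrak b$ has height two and $\mathfrak b:\mathfrak a=\mathfrak b$.

*Proof.* Suppose that the entries of $\zeta$ have a nonconstant common factor $h$.

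In case (a) of Definition 1.4, $h$ vanishes at no eigenvalue, by Lemma 3.1(c). The entries of $f/h$ then lie in $\mathfrak a$, by Lemma 2.1(a). Their degree is less than $\ell$, so $f=0$. By (4), $A\zeta=0$ with $\zeta\ne0$, which is impossible.

In case (b), the matrix $[z,\ A(\nu)^\dagger R]$ is invertible, and
$$C(\alpha\nu+\beta\delta)\,[z,\ A(\nu)^\dagger R]=[\beta b,\ \alpha I+\beta G].$$
By the Hautus test for controllability, this matrix has full row rank for all $(\alpha,\beta)\ne0$. But $h(\alpha\nu+\beta\delta)$ has a nontrivial zero, a contradiction.

Hence $\mathfrak b$ has height two, and so do all its associated primes, by Theorem A.1. If one of them contained $\mathfrak a$, then $m=2$ and that prime would be $\mathfrak p_{\nu'}$ for an eigenvalue with $\zeta(\nu')=0$. Both cases exclude this, so $\mathfrak b:\mathfrak a=\mathfrak b$. ∎

### 3.2 Recovering the pencil

**Proposition 3.3.** Let $A$ be nonderogatory with an anchor. If $\tilde D=D$, then $\tilde A=UAQ$ with $U$ unitary and $Q$ invertible.

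*Proof.* Since $\tilde{\mathfrak a}=\mathfrak a$, the anchor $\nu$ is also a simple eigenvalue of $\tilde A$. For real $s$, Jacobi's formula, Lemma 3.1(b) and (4) give
$$\frac{d}{ds}D\bigl(\lambda,\overline{\nu+s\delta}\bigr)\Big|_{s=0}=c\,z^*A(\delta)^*A(\lambda)\zeta(\lambda)=c\,\bigl(Y^*A(\delta)z\bigr)^*f(\lambda).$$
By (1), the vectors $Y^*A(\delta)z$ fill $\mathbb C^m$. Thus $D$ determines the linear span of the entries of $f$. The same holds for $\tilde A$, so $\tilde f=P_1f$ for a constant matrix $P_1$, and $(\tilde f)=(f)$.

Lemmas 3.1(a) and 3.2 now give
$$\mathfrak a\mathfrak b\subset(f)\subset\tilde{\mathfrak b}\subset(f):\mathfrak a\subset\mathfrak b:\mathfrak a=\mathfrak b.$$
So $\tilde{\mathfrak b}$ has height two, and the $\ell$ entries of $\tilde\zeta$ are linearly independent. They lie in $\mathfrak b$ and have the degree of its generators. Hence $\zeta=Q\tilde\zeta$ for a constant invertible $Q$.

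By (4) for both pencils,
$$\bigl(\tilde AQ^{-1}-\tilde YP_1Y^*A\bigr)\zeta=\tilde Y\tilde f-\tilde YP_1f=0.$$
Every row of the matrix in parentheses is a linear syzygy of $\zeta$. By Theorem A.1(iii), it is a constant combination of the rows of $R^*A$. Thus $\tilde A=PAQ$ for a constant $P$, and Lemma 2.5 completes the proof. ∎

**Lemma 3.4.** Let $A$ be nonderogatory with an anchor. The only Hermitian solution of (3) is $X=0$.

*Proof.* At $\mu=\bar\nu$, equation (3) reads $z^*X\zeta\equiv0$. The entries of $\zeta$ are linearly independent, so $z^*X=0$ and $Xz=0$. By (1), there is then a unique $Z\in\mathbb C^{k\times\ell}$ such that
$$Z^*\bigl(A(\delta)z+A(\nu)v\bigr)=Xv\qquad\text{for all }\delta\text{ and }v.$$

We claim that $Z\zeta(\lambda)\in\operatorname{range}A(\lambda)$ for every $\lambda$. Let $w^*A(\lambda)=0$, and write $w=A(\delta)z+A(\nu)v$. For small real $s$, put
$$H_s=A(\nu+s\delta)^*A(\lambda),\qquad v_s=z+sv.$$
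Since $A(\nu+s\delta)v_s=sw+O(s^2)$, we have $v_s^*H_s=O(s^2)$. A change of size $O(s^2)$ in $H_s$ therefore makes $v_s$ an exact left null vector. Consequently $\operatorname{adj}H_s=u_sv_s^*+O(s^2)$ for some vectors $u_s$, and $u_s\to c\,\zeta(\lambda)$ by Lemma 3.1(b).

Equation (3) and $z^*X=0$ give $s\,v^*Xu_s=O(s^2)$. Hence $w^*Z\zeta(\lambda)=v^*X\zeta(\lambda)=0$, which proves the claim.

Thus $A\xi=Z\zeta$ for a vector $\xi$ of rational functions, homogeneous of degree $\ell-2$. Multiplying the rows $\sigma$ by $\operatorname{adj}A_\sigma$ shows that $\chi_\sigma\xi$ has entries in $\mathfrak b$, for every $\sigma$. The $\chi_\sigma$ have no common factor, so $\xi$ is a polynomial vector with entries in $\mathfrak b:\mathfrak a=\mathfrak b$. As $\mathfrak b$ is generated in degree $\ell-1$, we get $\xi=0$. Then $Z\zeta=0$, so $Z=0$ and $X=0$. ∎

**Theorem 3.5.** Let $A$ be nonderogatory with an anchor. If $\sigma_{\min}(\tilde A(\lambda))=\sigma_{\min}(A(\lambda))$ on a nonempty open subset of $\mathbb C^m$, then $\tilde A$ and $A$ are unitarily equivalent.

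*Proof.* Theorem 2.3 gives $\tilde p=p$, and Proposition 3.3 gives $\tilde A=UAQ$. By (3) and Lemma 3.4, $Q$ is unitary. ∎

In particular, the pseudospectra in an arbitrarily small neighborhood of one eigenvalue determine the entire pencil.

**Proposition 3.6.** Almost every pencil is simple and has an anchor.

*Proof.* The simple pencils form a Zariski open set, which is nonempty by Example 1.6. Let $A$ be simple and $P$ invertible. Two eigenvalues of $PA$ are perpendicular exactly when $\det(Y^*MY')=0$, where $M=(P^*P)^{-1}$. This polynomial in $M$ equals one at $M=YY'^*$, and the positive definite matrices are Zariski dense among all complex matrices. So $PA$ has no perpendicular eigenvalues for almost every $P$. Fubini's theorem completes the proof. ∎

## 4 A single pseudospectrum

One pseudospectrum fixes $\sigma_{\min}$ only on a hypersurface. The moduli $|\lambda_i|$ in $\gamma$ make up for this loss. We remove them by extracting square roots, and the possible sign changes then yield $2^m$ divisibility conditions instead of one.

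### 4.1 The equation of the boundary

For $x\in\mathbb C^{m+1}$, write $x^2=(x_0^2,\dots,x_m^2)$. Put
$$g(x,y)=\sum_{i=0}^me_ix_iy_i,\qquad q(x,y)=p\bigl(\epsilon^2g(x,y)^2;x^2,y^2\bigr).$$
Then $\gamma(x^2)=g(x,\bar x)$, and $q$ has bidegree $(2\ell,2\ell)$. In this section $\epsilon>0$, and all weights $e_i$ of $A$ are positive.

**Lemma 4.1.** Let $q$ be irreducible and $\Lambda_\epsilon(A)\ne\mathbb C^m$. If $\Lambda_\epsilon(\tilde A)=\Lambda_\epsilon(A)$ for some nonnegative weights of $\tilde A$, then $\tilde q=cq$ with $c\ne0$.

*Proof.* In the connected manifold $\{x_0\ne0\}$, the inequality $\sigma_{\min}(A(x^2))\le\epsilon g(x,\bar x)$ defines a closed semialgebraic set. By homogeneity, $\tilde A$ defines the same set. This set has interior points, because $A$ has an eigenvalue, and its complement is nonempty. Its boundary therefore separates the manifold and has real dimension $2m+1$.

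Both $q(x,\bar x)$ and $\tilde q(x,\bar x)$ vanish on this boundary. If $q$ did not divide $\tilde q$, their common zeros in $\mathbb C^{2m+2}$ would have complex dimension at most $2m$. The part in the real form $y=\bar x$ would then have real dimension at most $2m$. Hence $\tilde q=cq$.

If $c=0$, then $\epsilon\tilde\gamma(\lambda)$ is a singular value of $\tilde A(\lambda)$ for every $\lambda$. This gives $\Lambda_\epsilon(\tilde A)=\mathbb C^m$, which is excluded. ∎

**Lemma 4.2.** Let $A$ be simple, and let both pencils have the same weights. If $\tilde q=cq$ with $c\ne0$, then $\tilde D=cD$ and $c>0$.

*Proof.* The polynomial $(\tilde D-cD)(x^2,y^2)$ is divisible by $g^2$ and is even in every variable. It is therefore divisible by the square of each of the $2^m$ nonproportional irreducible polynomials
$$e_0x_0y_0\pm e_1x_1y_1\pm\dots\pm e_mx_my_m.$$
Their product is even in every variable, so it has the form $n(x^2,y^2)$. We obtain
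$$\tilde D-cD=n^2E\tag{5}$$
for a polynomial $E(\lambda,\mu)$. For every $\lambda\ne0$, the form $n(\lambda,\cdot)$ is nonzero and has positive degree.

Let $\nu$ be an eigenvalue of $\tilde A$. Then $-cD(\nu,\cdot)=n(\nu,\cdot)^2E(\nu,\cdot)$. The left side is a combination of the $\bar\chi_\sigma$, so it is zero or squarefree by Lemma 2.1(b). Hence $D(\nu,\cdot)=E(\nu,\cdot)=0$, and $\nu$ is an eigenvalue of $A$.

Suppose that $\nu$ is not simple for $\tilde A$. Then all $\tilde\chi_\sigma$ have zero derivative at $\nu$ in some direction $\delta\notin\mathbb C\nu$. Differentiating (5) gives
$$-c\,\partial_\delta D(\nu,\cdot)=n(\nu,\cdot)^2\,\partial_\delta E(\nu,\cdot).$$
As before, both sides vanish. So $\partial_\delta\chi_\sigma(\nu)=0$ for all $\sigma$, although $A$ is simple, a contradiction.

Thus $\tilde A$ is simple, and its $\binom km$ eigenvalues are all the eigenvalues of $A$. Each form $E(\cdot,\mu)$ vanishes at these points and has degree less than $\ell$. By Lemma 2.1(b), $E=0$. Finally, $c>0$ because $D(\lambda,\bar\lambda)$ and $\tilde D(\lambda,\bar\lambda)$ are nonnegative. ∎

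**Proposition 4.3.** Let $A$ be simple with an anchor, let $q$ be irreducible, and let $\Lambda_\epsilon(A)\ne\mathbb C^m$. If $\Lambda_\epsilon(\tilde A)=\Lambda_\epsilon(A)$ for the same weights, then $\tilde A=UAQ$ with $U$ unitary, and $K=(QQ^*)^{-1}$ satisfies
$$\det\bigl(H(x^2,y^2)-\epsilon^2g^2K\bigr)=\det\bigl(H(x^2,y^2)-\epsilon^2g^2I\bigr).\tag{6}$$

*Proof.* By Lemmas 4.1 and 4.2, $\tilde q=cq$ and $\tilde D=cD$ with $c>0$. Proposition 3.3, applied to $c^{-1/(2\ell)}\tilde A$, gives $\tilde A=UAQ$. Then $c=|\det Q|^2$, and (6) follows from (2). ∎

### 4.2 Generic pencils at every level

**Theorem 4.4.** Fix positive weights. Almost every pencil $A$ has the following property. If $\epsilon>0$ and
$$\Lambda_\epsilon(\tilde A)=\Lambda_\epsilon(A)\ne\mathbb C^m$$
for a pencil $\tilde A$ of the same size and with the same weights, then $\tilde A$ and $A$ are unitarily equivalent.

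*Proof.* For a pair of pencils $(A,B)$, put $\widehat H=B(y^2)^{\mathsf T}A(x^2)$. Our case is $B_i=\bar A_i$. Consider two conditions in the domain $\mathbb C[x,y]/(g)$:

- (G1) $\det\widehat H$ is nonzero and is not a product of two bihomogeneous elements of nonzero bidegree;
- (G2) the entries of $\operatorname{adj}\widehat H$ are linearly independent.

Neither condition involves $\epsilon$. Suppose that $A$ is simple with an anchor and that $(A,\bar A)$ satisfies both. Since $q\equiv\det\widehat H$ modulo $g$, condition (G1) makes $q$ irreducible for every $\epsilon$, so Proposition 4.3 applies. Expanding (6) in powers of $g^2$ and cancelling $g^2$ gives
$$\operatorname{tr}\bigl((K-I)\operatorname{adj}\widehat H\bigr)\equiv0\pmod g.$$
By (G2), $K=I$, so $Q$ is unitary.

It remains to prove genericity. Both conditions are Zariski open in $(A,B)$. For (G1), this holds because the products of given bidegrees form the image of a product of projective spaces. The pairs $(A,\bar A)$ are a real form of the space of all pairs. In view of Proposition 3.6, it therefore suffices to satisfy each condition with one pair. Take for $B$ a real pencil as in Example 1.6.

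*Condition (G1).* The variety $\mathcal F=\{g=0\}\subset\mathbb P^m\times\mathbb P^m$ is smooth and irreducible. The matrix $B(y^2)$ loses rank on a subset $\mathcal F_0$ of codimension $m$. Write $A=[A',\ a]$, and let $w$ be the vector of signed maximal minors of $B(y^2)^{\mathsf T}A'(x^2)$, so that
$$\det\widehat H=a(x^2)^{\mathsf T}h,\qquad h=B(y^2)w.$$
At each point of $\mathcal F\setminus\mathcal F_0$, the map $A'\mapsto B(y^2)^{\mathsf T}A'(x^2)$ is linear and onto the $\ell\times(\ell-1)$ matrices. Among these, the rank deficient ones have codimension two. A dimension count shows that, for general $A'$, the vector $h$ vanishes on $\mathcal F$ only in codimension at least two.

As the column $a$ varies, $\det\widehat H$ runs through the linear system spanned by the products $x_i^2h_j$. Its base locus has codimension at least two. Its image has dimension at least $m$, because the ratios $x_i^2/x_0^2$ occur. By Theorem A.3, its general member is a reduced irreducible divisor on $\mathcal F$. This gives (G1).

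*Condition (G2).* Suppose that $\operatorname{tr}(X\operatorname{adj}\widehat H)\equiv0$ modulo $g$, with $X\in\mathbb C^{\ell\times\ell}$. Let $\nu$ be an eigenvalue of $B$, with real $z$ and $R$, and choose $y$ with $y^2=\nu$. The computation of Lemma 3.1(b) shows that $z^{\mathsf T}X\zeta$ vanishes on the hyperplane $g(\cdot,y)=0$, where $\zeta$ now consists of the signed maximal minors of $R^{\mathsf T}A(x^2)$.

This hyperplane is a copy of $\mathbb C^m$. For general $A$, the same dimension count shows that $R^{\mathsf T}A(x^2)$ loses rank on it in codimension two. By Theorem A.1(ii), the entries of $\zeta$ are linearly independent there, so $z^{\mathsf T}X=0$. A general $A$ serves for all eigenvalues of $B$ at once, and the eigenvectors span $\mathbb C^\ell$. Hence $X=0$. ∎

### 4.3 Explicit pencils at small levels

Theorem 4.4 does not apply directly to a given pencil or to weights that depend on the pencil. At small levels, both restrictions can be removed.

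**Theorem 4.5.** Let $A$ be a simple pencil with an anchor and positive weights, and let every $A_i$ have full column rank. There is an $\epsilon_0>0$ with the following property. If $\tilde A$ has the same size and arbitrary nonnegative weights $\tilde e_i$, and $\Lambda_\epsilon(\tilde A)=\Lambda_\epsilon(A)$ for one $\epsilon\in(0,\epsilon_0)$, then
$$\tilde A=\alpha\,UAW\quad\text{and}\quad\tilde e_i=\alpha e_i\quad(i=0,\dots,m)$$
for some $\alpha>0$ and unitary $U$ and $W$.

*Proof.* We proceed in three steps. Below, "small" depends only on $A$ and its weights, and it includes $\Lambda_\epsilon(A)\ne\mathbb C^m$.

*(i) Irreducibility.* Suppose that $D(x^2,y^2)$ is reducible. By Lemma 2.2, applied to $A(x^2)$, both factors vanish identically in $y$ at some $x$ for which $\nu=x^2$ is an eigenvalue. Then all first derivatives of the forms $\chi_\sigma(x^2)$ vanish at $x$. That is, $x_i\,\partial_i\chi_\sigma(\nu)=0$ for all $i$ and $\sigma$.

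Choose $i$ with $x_i\ne0$. As $\nu$ is simple, it must be the $i$th coordinate point, which contradicts the full rank of $A_i$. So $D(x^2,y^2)$ is irreducible. Reducible forms of a given degree form a closed set, so $q$ is irreducible for small $\epsilon$. Lemma 4.1 gives $\tilde q=cq$ with $c\neq0$.

*(ii) The weights.* Fix $j$, set $x_j=y_j=1$, and let $u_j$ be the $j$th unit vector. For $i\ne j$, the coefficient of $x_iy_i$ in $q$ is
$$2\epsilon^2e_je_i\,\partial_tp(\epsilon^2e_j^2;u_j,u_j).$$
This is nonzero for small $\epsilon$, because $\partial_tp(0;u_j,u_j)=-\operatorname{tr}\operatorname{adj}(A_j^*A_j)\ne0$. Comparing with the same formula for $\tilde q$, we see that $\tilde e_i/e_i$ is nonzero and takes one value for all $i\ne j$. Since $j$ is arbitrary and $m\ge2$, we have $\tilde e=\alpha e$ with $\alpha>0$.

After dividing $\tilde A$ and its weights by $\alpha$, we may apply Proposition 4.3.

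*(iii) The right factor.* Fix $\lambda\in\mathbb C^m$ that is not an eigenvalue, and put $M=H(\lambda,\bar\lambda)/\gamma(\lambda)^2$. For small $\epsilon$, this point lies outside both pseudospectra. Hence $M-\epsilon^2I$ and $M-\epsilon^2K$ are positive definite. The eigenvalues $\kappa_i$ of $M^{-1}K$ thus lie in $(0,\epsilon^{-2})$, and (6) gives
$$1-\epsilon^2\max_i\kappa_i\ \ge\ \prod_i(1-\epsilon^2\kappa_i)=\det(I-\epsilon^2M^{-1})\ \ge\ 1-\epsilon^2\operatorname{tr}M^{-1}.$$
So $\|K\|\le\|M\|\operatorname{tr}M^{-1}$, a bound independent of $\tilde A$ and $\epsilon$.

With $X=K-I$, equation (6) implies, for every $\lambda\neq0$,
$$\int_0^1\operatorname{tr}\Bigl(X\operatorname{adj}\bigl(H(\lambda,\bar\lambda)-\epsilon^2\gamma(\lambda)^2(I+\tau X)\bigr)\Bigr)\,d\tau=0.$$
Therefore
$$\max_{\|\lambda\|=1}\bigl|\operatorname{tr}\bigl(X\operatorname{adj}H(\lambda,\bar\lambda)\bigr)\bigr|\le c_1\epsilon^2\|X\|,$$
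where $c_1$ depends only on $A$ and its weights. By Lemma 3.4, the left side is a norm on the Hermitian matrices. For small $\epsilon$ this forces $X=0$. ∎

**Example 4.6.** The three coefficient matrices in Example 1.5 have rank two. Any one sufficiently small absolute pseudospectrum thus determines that pencil up to unitary equivalence. Any one sufficiently small relative pseudospectrum determines it up to unitary equivalence and scale.

## 5 Pencils that have a transpose

We return to Example 1.1. Call $\tilde A$ a *transpose* of $A$ if it has the same size and
$$\tilde A(\lambda)^*\tilde A(\lambda)=\bigl(A(\lambda)^*A(\lambda)\bigr)^{\mathsf T}\qquad\text{for all }\lambda.$$
A transpose has the same singular values as $A$, and hence the same absolute and relative pseudospectra. For $m=1$, the pencil $T^{\mathsf T}-\lambda I$ is a transpose of $T-\lambda I$ in this strict sense exactly when $T$ is normal.

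**Theorem 5.1.** For a simple pencil $A$, the following are equivalent:

- (i) $A$ has a transpose;
- (ii) for every eigenpair $(\nu,z)$, the vectors $A_0z,\dots,A_mz$ lie in the left null space of $A(\nu)$;
- (iii) any two distinct eigenvalues are perpendicular.

If these conditions hold, then for almost every invertible $Q$ the pencil $AQ$ has a transpose that is not unitarily equivalent to it.

Condition (ii) says that nothing is lost in the projection that defines the auxiliary matrix $Y^*[A_1z,\dots,A_mz]$ of the eigenvalue condition number in [15]. For $T-\lambda I$, it says that left and right eigenvectors agree.

The block matrix in the proof is a partial transpose, as used in quantum information theory. The count of product vectors in its kernel follows Chen and Đoković [4], who studied positive partial transposes of this rank.

*Proof.* Distinct eigenvalues have nonproportional eigenvectors, since otherwise the line through them would consist of eigenvalues.

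(ii) ⇒ (iii). For $\nu'\ne\nu$, the nonzero vector $A(\nu')z$ lies in the range of $Y$ and is orthogonal to the range of $Y'$.

(iii) ⇒ (ii). By Lemma 3.1(c), $\zeta$ vanishes at all eigenvalues except $\nu$, where it is a nonzero multiple of $z$. For $v\perp z$, the form $v^*\zeta$ then vanishes at all eigenvalues, so it is zero by Lemma 2.1(b). Thus $\zeta$ is a nonzero polynomial multiple of $z$, and $C\zeta=0$ gives $R^*A(\lambda)z\equiv0$.

(i) ⇔ (ii). Let $\Gamma$ be the Hermitian block matrix with blocks $(A_i^*A_j)^{\mathsf T}$. Condition (i) says that $\Gamma$ is positive semidefinite of rank at most $k$. We have
$$(u\otimes\bar v)^*\,\Gamma\,(u'\otimes\bar v')=\bigl(A(u)v')^*\bigl(A(u')v\bigr).\tag{7}$$
For an eigenpair, put $\omega=\nu\otimes\bar z$. By (7), $\omega^*\Gamma\omega=0$ always holds, and (ii) is equivalent to $\Gamma\omega=0$ for all eigenpairs. So (i) implies (ii).

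Conversely, assume (ii) and put $\mathcal K=\ker\Gamma$. Let $\Sigma$ be the Segre variety of product vectors, which has degree $\binom km$. Its affine tangent space $\mathcal T_\omega$ at $\omega$ has dimension $k+1$ and consists of the vectors $w=u\otimes\bar z+\nu\otimes\bar v$. By (7),
$$w^*\Gamma w=\|A(u)z\|^2+\|A(\nu)v\|^2.$$
This is positive unless $w\in\mathbb C\omega$. So $\Gamma$ has at least $k$ positive eigenvalues, and $\mathcal K\cap\mathcal T_\omega=\mathbb C\omega$.

Suppose that $\operatorname{rank}\Gamma>k$. Then each $\mathcal K+\mathcal T_\omega$ is a proper subspace. Since $\Sigma$ is irreducible and spans the whole space, some product vector $\omega'$ lies in none of these subspaces. The space $\mathcal K+\mathbb C\omega'$ still meets each $\mathcal T_\omega$ only in $\mathbb C\omega$. Its projective intersection with $\Sigma$ therefore contains the $\binom km$ points $\omega$ as isolated points, and it also contains $\omega'$. This contradicts Theorem A.4. Hence $\Gamma$ has rank $k$ and is positive semidefinite.

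For the last claim, note that $AQ$ also satisfies (ii). A transpose has the conjugate eigenvectors at the same eigenvalues. If it is unitarily equivalent to $AQ$, then for any three eigenvectors of $A$ the product
$$(z_1^*Kz_2)(z_2^*Kz_3)(z_3^*Kz_1),\qquad K=(QQ^*)^{-1},$$
is real. Its imaginary part is a polynomial in the Hermitian matrix $K$, and we show that this polynomial is nonzero. If the three vectors are independent, the three factors can be prescribed freely. Otherwise, rescale so that $z_3=z_1+z_2$, and take $z_1^*Kz_1=z_2^*Kz_2=1$ and $z_1^*Kz_2=\mathrm i/2$. The product is then $\tfrac12+\tfrac38\mathrm i$. ∎

**Example 5.2.** The pencil $\operatorname{diag}(L_i)V$ of Example 1.6 has the transpose $\operatorname{diag}(L_i)\bar V$. Theorem 3.5 is therefore false without the anchor, for all $m\ge2$ and $\ell\ge2$.

For $m\ge3$, even Proposition 2.6 fails. Let the first $\ell$ rows of $V$ be the identity, let the next row consist of ones, and let the following row begin with $(1,\mathrm i)$. A relation $\tilde A=PAQ$ with invertible factors would make $Q\bar z$ proportional to $z$ for every eigenvector. The unit vectors and their differences are eigenvectors, so $Q$ would be scalar. The eigenvector $(\mathrm i,-1,0,\dots,0)$ rules this out.

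## 6 Conclusion and future work

With two or more parameters, the pseudospectra of a rectangular pencil retain far more than those of a square matrix. For fixed positive weights, one nontrivial pseudospectrum determines almost every pencil of a given size up to unitary equivalence. The ambiguity of Example 1.1 disappears. Among simple pencils, a transpose exists only when all pairs of eigenvalues are perpendicular, and a single eigenvalue that is perpendicular to none already rules out any second pencil with the same singular values.

We have not classified the pencils between these two extremes, which have no anchor and no transpose. Corollary 2.7 covers them only in the real two-parameter case with real simple eigenvalues. We do not know whether, for $m\geq3$, a simple pencil without a transpose is always determined by its singular values.

Our proofs use complex values of the parameters, so they do not cover the real slices that are usually plotted. Section 4 also needs all coefficient matrices of $A$ to be perturbed. Finally, these are uniqueness results. The conditioning of the reconstruction, and an explicit value of $\epsilon_0$, remain to be studied.

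## Appendix A: On the algebraic tools

**Theorem A.1** (Eagon–Northcott and Hilbert–Burch [5, Section A2.6 and Theorem 20.15]). Let $M$ be an $a\times b$ matrix, $a\ge b\geq1$, of forms of a common positive degree in a polynomial ring over a field. The ideal of its maximal minors has height at most $a-b+1$. If equality holds, then:

- (i) all its associated primes have this height;
- (ii) the maximal minors are linearly independent;
- (iii) for $a=b+1$, the columns of $M$ are a basis of the module of syzygies among the signed maximal minors.

**Theorem A.2** (Rigidity of Tor [2]). Let $M$ and $N$ be finitely generated modules over a regular local ring that contains a field. If $\operatorname{Tor}_1(M,N)=0$, then $\operatorname{Tor}_i(M,N)=0$ for all $i\ge1$.

**Theorem A.3** (Bertini [10]). On a smooth irreducible complex projective variety, consider a linear system whose base locus has codimension at least two and whose image has dimension at least two. Its general member is reduced and irreducible.

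**Theorem A.4** (Bézout inequality [7, Example 12.3.1]). The intersection of an irreducible projective variety of degree $d$ with a linear subspace has at most $d$ irreducible components.
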